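\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,noend,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\mv}{\mathrm{mv}}

\title{Listing All Approximations for Monotone Submodular Maximization with a Matroid Constraint: Sharp Thresholds and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diverse solutions to a submodular maximization problem are chosen from the collection of its $\alpha$-approximations. This collection is defined by an optimal value that is hard to compute. We study the cost of listing it exactly, for a monotone submodular function over a matroid. Polynomial delay is possible if and only if $\alpha\le1/2$. Incremental polynomial time is possible for $\alpha<1-1/e$ and impossible for $\alpha>1-1/e$. Output-polynomial time is possible for every $\alpha<1$. We also find the degree of the polynomial. For $\alpha>1/2$, a randomized algorithm lists all $L$ approximations in time $L^{\alpha/(1-\alpha)+\epsilon}n^{O(1)}$. The exponent $\alpha/(1-\alpha)$ is optimal, unconditionally in the value oracle model, and under the Strong Exponential Time Hypothesis for maximum coverage. The upper bound holds for uniform and partition matroids at every $\alpha$, and for all matroids when $\alpha\ge2/3$. In the remaining case it carries an extra factor $1.2^K$, where $K$ is the rank.
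\end{abstract}

\section{Introduction}
A diverse solutions problem asks for several near-optimal solutions that are far from each other \cite{Gao,Hanaka,Galvez,EB}. It is a dispersion problem in which the points, namely all solutions within a factor $\alpha$ of the optimum, are given only implicitly. Dispersion over an explicit list is well understood \cite{CEZ}, so much of the difficulty lies in gaining access to the points.

Do, Guo, Neumann and Neumann \cite{Do}, following \cite{NBN}, studied diverse solutions for monotone submodular maximization over a matroid. They observed that the framework of Hanaka et al.\ \cite{Hanaka} would apply if one could enumerate, in polynomial time, the $r$ most distant $\alpha$-approximations, and they posed the existence of such a scheme as an open problem. They also left aside the requirement that the returned solutions be distinct. Behind both issues is a more basic question: for which $\alpha$, and at what cost, can the $\alpha$-approximations be enumerated at all?

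A single $\alpha$-approximation can be found in polynomial time if $\alpha<1-1/e$ \cite{CCPV,FW,BF}, and cannot if $\alpha>1-1/e$ \cite{NW,Feige,Vondrak}. Finding all of them is a different task. Lawler's partitioning method \cite{Lawler} needs an exact optimizer. With an approximate one it gives approximate enumeration in the sense of \cite{KKW}, where the list contains the desired solutions together with worse ones, and the running time is charged to both. On the structural side, Ohsaka and Matsuoka \cite{OM} showed that two solutions under a cardinality constraint are joined by a sequence of swaps that keeps half of the smaller value. Such a sequence may leave the collection. We know of no earlier output-sensitive bounds for listing exactly the $\alpha$-approximations.

\paragraph{Our Contributions} Let $n$ be the size of the ground set, $K$ the rank, and $L$ the number of $\alpha$-approximations. Our algorithms are given $\alpha$, but not the optimal value.
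\begin{itemize}
\item \emph{The threshold for polynomial delay is $1/2$.} For $\alpha\le1/2$ and any matroid, a deterministic algorithm lists the $\alpha$-approximations with $O(nK)$ oracle calls between outputs (Theorem~\ref{thm:delay}). Polynomial delay can also be achieved in polynomial space (Theorem~\ref{thm:space}). It is impossible for every $\alpha>1/2$, including the values at which one solution is easy to find (Theorem~\ref{thm:lower}).
\item \emph{Above $1/2$, the optimal exponent is $\alpha/(1-\alpha)$.} We give a randomized algorithm with running time $L^{\alpha/(1-\alpha)+\epsilon}n^{O(1)}$ (Theorem~\ref{thm:total}). No smaller exponent is possible, even under a cardinality constraint and with an arbitrary factor depending on $K$ (Theorem~\ref{thm:lower}). Our upper bound is weaker in one case: for general matroids and $1/2<\alpha<2/3$, we need either an extra factor $1.2^K$ or the exponent $2+\epsilon$. Uniform and partition matroids need neither.
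\item \emph{The threshold for incremental polynomial time is $1-1/e$.} Below it, the same bounds hold for the $i$-th output, with $i$ in place of $L$ (Theorem~\ref{thm:incremental}). In particular, in time polynomial in $n$ and $r$, one can find $r$ distinct $\alpha$-approximations or determine that fewer exist.
\item \emph{The scheme asked for in \cite{Do} does not exist for any $\alpha>0$}, even when $r=1$ (Theorem~\ref{thm:top}). Sorting our list gives a substitute whose exponent in $L$ is optimal for $\alpha>1/2$.
\end{itemize}

The main idea is to search with respect to a smoothed objective, which evaluates $f$ on a random $p$-fraction of the solution, where $p=(1-\alpha)/\alpha$. This amount of smoothing is just enough to place all $\alpha$-approximations in one connected level set. We then show that this level set has only about $L^{1/p}$ members. The proof merges each member with an optimal base, and uses a counting inequality in the spirit of Shearer's lemma \cite{Shearer} to show that many different solutions result.

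Several ingredients come from earlier work. Averages of $f$ over random subsets serve as potentials in non-oblivious local search \cite{FW}. Our connectivity lemma adapts the local search analysis of \cite{FNW}, and the merging step is that of swap rounding \cite{CVZ}. Traversing a graph of solutions is a standard enumeration technique \cite{JYP,AF}. A strict hierarchy of incremental exponents was established in \cite{CS}, under the Exponential Time Hypothesis, using problems built for that purpose. Here such a hierarchy appears within maximum coverage as $\alpha$ varies.

\section{Preliminaries}
We fix the terminology, and then prove the structural facts on which the algorithms rest.

\subsection{Problem and Definitions}
Let $M=(V,\I)$ be a matroid of rank $K$, with $n=|V|\ge2$. Let $f:2^V\to\mathbb{R}$ be monotone and submodular, with $f(\emptyset)=0$. Both are given by oracles. Oracle calls and arithmetic on values take unit time. Solutions are sets, written in lower case. We write $x+v$ and $x-v$ for adding and removing an element, and $f(v\mid x)=f(x+v)-f(x)$. We assume that $\OPT=\max_{x\in\I}f(x)$ is positive. The problem is to output each member of
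\[
\A_\alpha=\{x\in\I: f(x)\ge\alpha\,\OPT\}
\]
exactly once, and nothing else. We put $L=|\A_\alpha|$ and $\gamma=\alpha/(1-\alpha)$. The numbers $\alpha$ and $\epsilon$ are constants, and the exponent in $n^{O(1)}$ may depend on them.

\begin{definition}[see \cite{JYP,CS}]
A listing algorithm is \emph{output-polynomial} if its total time is polynomial in $n$ and $L$. It runs in \emph{incremental polynomial time} if, in addition, the $i$-th output appears within time polynomial in $n$ and $i$. It has \emph{polynomial delay} if the time before the first output, between consecutive outputs, and after the last output is polynomial in $n$.
\end{definition}

\begin{definition}
Two independent sets are \emph{neighbors} if one arises from the other by adding, deleting, or swapping one element.
\end{definition}

\begin{definition}
For $p\in(0,1]$, a \emph{$p$-sample} $x(p)$ of a set $x$ contains each element of $x$ independently with probability $p$. The \emph{smoothed objective} is $f_p(x)=\E[f(x(p))]/p$.
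\end{definition}

A partition matroid bounds the number of elements taken from each block of a partition of $V$. We assume that its blocks are given. Uniform matroids are the case of one block.

We use two exchange properties of bases $b,o$ \cite{Brualdi}. First, there is a bijection $\pi:b\to o$, equal to the identity on $b\cap o$, such that $b-u+\pi(u)$ is a base for every $u\in b$. We call it an \emph{exchange bijection}. Second, if $b\ne o$, there are $u\in b\setminus o$ and $v\in o\setminus b$ such that $b-u+v$ and $o-v+u$ are both bases. We call $(u,v)$ a \emph{symmetric exchange}.

The multilinear extension $F$ of $f$ is monotone, concave along non-negative directions, and convex along the directions $\mathbf1_u-\mathbf1_v$ \cite{CCPV}. Concavity gives
\begin{equation}\label{eq:concave}
\E[f(y\cup x(p))]\ge(1-p)f(y)+pf(y\cup x),\qquad\text{and}\qquad f_q\ge f_p\ge f_1=f\quad\text{for }q\le p.
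\end{equation}
The function $f_p$ is monotone and submodular with $f_p(\emptyset)=0$, because
\begin{equation}\label{eq:marginal}
f_p(v\mid x)=\E[f(v\mid x(p))]\qquad\text{for }v\notin x.
\end{equation}

\subsection{Some Useful Properties}
If $o$ is an optimal base and $b$ is any set, then submodularity and monotonicity give
\begin{equation}\label{eq:gain}
\sum_{v\in o}\E[f(v\mid b(p))]\ge\E[f(o\cup b(p))-f(b(p))]\ge\OPT-pf_p(b).
\end{equation}
It follows that level sets of $f_p$ are connected up to a height that increases as $p$ decreases.

\begin{lemma}\label{lem:connected}
Let $p\in(0,1]$, $\beta=1/(1+p)$, and let $o$ be an optimal base. For every base $b\ne o$ there are $u\in b\setminus o$ and $v\in o\setminus b$ such that $b-u+v$ is a base and
\[
f_p(b-u+v)\ge\min\{f_p(b),\beta\,\OPT\}.
\]
Consequently, for every $\theta\le\beta$, the family $\{x\in\I:f_p(x)\ge\theta\,\OPT\}$ contains $o$ and is connected under the neighbor relation.
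\end{lemma}
\begin{proof}
Let $\pi:b\to o$ be an exchange bijection. For every $u\in b$, Equation~\eqref{eq:marginal} and submodularity give $f_p(\pi(u)\mid b-u)\ge\E[f(\pi(u)\mid b(p))]$. Submodularity also gives $\sum_{u\in b}f_p(u\mid b-u)\le f_p(b)$. With \eqref{eq:gain}, we obtain
\[
\sum_{u\in b}\bigl[f_p(b-u+\pi(u))-f_p(b)\bigr]\ge\OPT-(1+p)f_p(b).
\]
The terms with $u\in o$ vanish. Hence, with $d=|b\setminus o|$, some $u\in b\setminus o$ satisfies
\[
f_p(b-u+\pi(u))\ge\Bigl(1-\frac{1+p}{d}\Bigr)f_p(b)+\frac{1+p}{d}\,\beta\,\OPT.
\]
If $d\ge2$, the right side is a convex combination of $f_p(b)$ and $\beta\,\OPT$. If $d=1$, the new base is $o$, and $f_p(o)\ge\OPT$. This proves the first claim.

Any member of the family can be extended to a base, one element at a time, without decreasing $f_p$. At most $K$ swaps then lead to $o$ inside the family.
\end{proof}

To count the members of a level set, we move them toward $o$ at random. Given $x\in\I$, a base $o$, and $q\in(0,1)$, the polynomial-time procedure $\Merge(x,o,q)$ works as follows.
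\begin{enumerate}
\item Extend $x$ to a base $b\subseteq x\cup o$. Set $b'=b$ and $o'=o$.
\item While $b'\ne o'$, choose a symmetric exchange $(u,v)$ for $b',o'$. With probability $q$, replace $o'$ by $o'-v+u$. Otherwise replace $b'$ by $b'-u+v$.
\item From the resulting common base, delete each element of $b\setminus x$ independently with probability $q$, and return the result.
\end{enumerate}
The base $b$ and the exchanges are chosen by any deterministic rule. For partition matroids we specify the rule in Lemma~\ref{lem:spread}.

\begin{lemma}\label{lem:merge}
The set $z=\Merge(x,o,q)$ is independent. The set $z\setminus o$ is a $q$-sample of $x\setminus o$, and $o\setminus z$ is a $q$-sample of $o\setminus x$; the two samples may be correlated. Moreover,
\[
\E[f(z)]\ge(1-q)f(o)+q^2f_q(x).
\]
\end{lemma}
\begin{proof}
The set $z$ is a subset of a base. Each element of $b\setminus o=x\setminus o$ plays the role of $u$ exactly once, and it ends in $z$ exactly when the probability-$q$ branch is taken in that step. So each subset of $x\setminus o$ results from exactly one sequence of branches, and this sequence has the probability required of a $q$-sample. The same argument applies to the elements of $o\setminus b$ that are missing from $z$. Step~3 treats the rest of $o\setminus x$ independently.

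Consider the point $q\mathbf1_{b'}+(1-q)\mathbf1_{o'}-q\mathbf1_{b\setminus x}$. It starts at $q\mathbf1_x+(1-q)\mathbf1_o$. Each iteration of Step~2 moves it along $\mathbf1_u-\mathbf1_v$ with mean zero, so the expected value of $F$ does not decrease. After Step~2, the value of $F$ at this point is the conditional expectation of $f(z)$. Taking independent samples $x(q)$ and $o(1-q)$, and using monotonicity and \eqref{eq:concave}, we get
\[
\E[f(z)]\ge F(q\mathbf1_x+(1-q)\mathbf1_o)\ge\E[f(x(q)\cup o(1-q))]\ge q\,\E[f(x(q))]+(1-q)f(o).\qedhere
\]
\end{proof}

Next we show that $q$-samples of $N$ different sets cannot concentrate on much fewer than $N^q$ outcomes. We need this for events of small constant probability, and for two correlated samples.

\begin{lemma}\label{lem:count}
Fix $q,\eta\in(0,1)$ and $\delta>0$. There is a constant $C\ge0$ with the following property. Let $U$ be the disjoint union of $U_1$ and $U_2$, with $|U|\le n^2$, and write $d_j(X)=|X\cap U_j|$. Let $\mathcal X$ be a family of $N\ge1$ subsets of $U$, each with $d_2(X)\le d_1(X)$. Let $\mathbf X$ be uniform on $\mathcal X$. Let $\mathbf Y\subseteq\mathbf X$ be a random set such that, given $\mathbf X$, the set $\mathbf Y\cap U_j$ is a $q$-sample of $\mathbf X\cap U_j$ for $j=1,2$. Then every family $\mathcal Y$ with $\Pr[\mathbf Y\in\mathcal Y]\ge\eta$ satisfies $|\mathcal Y|\ge N^{q-\delta}e^{\mu}/n^C$, where
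\[
\mu=\min_{X\in\mathcal X}\Bigl[\Bigl(q\ln\frac1q-\delta\Bigr)d_1(X)-\Bigl((1-q)\ln\frac1{1-q}\Bigr)d_2(X)\Bigr].
\]
\end{lemma}
\begin{proof}
Order $U$. For $X\in\mathcal X$ and $u\in U$, let $a_u=a_u(X)$ be the probability that $u\in\mathbf X$, given that $\mathbf X$ agrees with $X$ on all elements before $u$. By the chain rule,
\begin{equation}\label{eq:chain}
\prod_{u\in X}a_u\prod_{u\notin X}(1-a_u)=\frac1N.
\end{equation}

Fix $Y\subseteq U$, and build a random set by scanning $U$ in order. Abort if the decisions so far agree with no member of $\mathcal X$. Otherwise they determine $a_u$ for the next element $u$. If $u\in Y$, include it. If $u\notin Y$, include it with probability $1-(1-a_u)^{1-q}$, which is at least $(1-q)a_u$. A given $X\in\mathcal X$ containing $Y$ is then built with probability at least
\[
\omega(X,Y)=\prod_{u\in X\setminus Y}(1-q)a_u\prod_{u\notin X}(1-a_u)^{1-q}
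=N^{q-1}(1-q)^{|X\setminus Y|}\prod_{u\in X}a_u^{\,q-\xi_u}.
\]
Here $\xi_u$ is the indicator of $u\in Y$, and the second equality uses \eqref{eq:chain}. Therefore
\begin{equation}\label{eq:mass}
\sum_{X\in\mathcal X,\ X\supseteq Y}\omega(X,Y)\le1\qquad\text{for every }Y.
\end{equation}

Using only the distribution of $\mathbf Y\cap U_1$, we have
\[
\Pr[\mathbf X=X,\mathbf Y=Y]\le\frac1N\prod_{u\in X\cap U_1}q^{\xi_u}(1-q)^{1-\xi_u}.
\]
For $u\in X$ put $w_u=\ln(1/a_u)\ge0$. Comparing this bound with the formula for $\omega$ gives $\omega(X,Y)\ge N^qe^{Z}\Pr[\mathbf X=X,\mathbf Y=Y]$, where
\[
Z=\sum_{u\in X}(\xi_u-q)w_u+\ln\frac1q\sum_{u\in X\cap U_1}\xi_u-\ln\frac1{1-q}\sum_{u\in X\cap U_2}(1-\xi_u).
\]
Summing \eqref{eq:mass} over $Y\in\mathcal Y$, we conclude that
\begin{equation}\label{eq:main}
|\mathcal Y|\ge N^q\,\E\bigl[e^Z\,\mathbf1[\mathbf Y\in\mathcal Y]\bigr].
\end{equation}

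It remains to show that $Z$ is rarely small. Let $W=\ln(4n^2/\eta)$, and call $X$ \emph{regular} if $w_u\le W$ for all $u\in X$. For each $u$, the probability that $u\in\mathbf X$ and $a_u(\mathbf X)<e^{-W}$ is at most $e^{-W}$. So $\mathbf X$ is regular with probability at least $1-\eta/4$.

Condition on $\mathbf X=X$ for a regular $X$. The mean of $Z$ is at least $\mu+\delta d_1(X)$. By \eqref{eq:chain}, $\sum_{u\in X}w_u\le\ln N$, and hence $\sum_{u\in X}w_u^2\le W\ln N$. Splitting the first sum in $Z$ between $U_1$ and $U_2$ expresses $Z$ through four sums, each with independent terms. Standard deviation is subadditive and $d_2(X)\le d_1(X)$, so $Z$ has standard deviation
\[
\sigma\le\sqrt{W\ln N}+O\bigl(\sqrt{d_1(X)}\bigr).
\]
By Chebyshev's inequality, $Z$ is more than $2\sigma/\sqrt\eta$ below its mean with probability at most $\eta/4$. By the inequality of arithmetic and geometric means,
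\[
2\sigma/\sqrt\eta\le\delta\ln N+\frac{W}{\eta\delta}+\delta d_1(X)+O(1).
\]
Thus, with probability at least $\eta/2$, both $\mathbf Y\in\mathcal Y$ and $Z\ge\mu-\delta\ln N-O(\ln n)$ hold. Inequality \eqref{eq:main} gives the claim.
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $q,\eta\in(0,1)$ and a sufficiently small $\delta>0$. Let $\Gamma=1$ if $M$ is a partition matroid or $q<1/2$, and $\Gamma=1.2^K$ otherwise. There is a constant $C\ge0$ with the following property. Let $o$ be a base, let $x$ be uniform on a family of $N$ independent sets, and let $z=\Merge(x,o,q)$. Then every family $\mathcal S\subseteq\I$ with $\Pr[z\in\mathcal S]\ge\eta$ has size at least
\[
\phi(N)=(N/\Gamma)^{q-\delta}/n^C.
\]
\end{lemma}
\begin{proof}
For a general matroid, apply Lemma~\ref{lem:count} with $U_1=o$, $U_2=V\setminus o$, $\mathbf X=x\triangle o$ and $\mathbf Y=z\triangle o$. Its hypotheses follow from Lemma~\ref{lem:merge} and $|x\setminus o|\le|o\setminus x|\le K$. We have
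\[
\mu\ge-K\max\{0,\psi(q)+\delta\},\qquad\text{where}\quad\psi(q)=q\ln q-(1-q)\ln(1-q).
\]
On $[0,1/2]$, the function $\psi$ is strictly convex and vanishes at both ends. So $\psi(q)<0$ for $q<1/2$, and $\mu\ge0$ for small $\delta$. For the other values of $q$, note that $\psi(q)/q$ has derivative $(2q+\ln(1-q))/q^2$. This changes sign once, at $q=0.796\ldots$, where $\psi(q)/q$ takes its maximum $0.179\ldots<\ln1.2$. Hence $\mu\ge-(q-\delta)K\ln1.2$ for small $\delta$.

Now let $M$ be a partition matroid, and order $V$. Within each block, $x\setminus o$ has at most as many elements as $o\setminus x$. Pair the $j$-th element of the former with the $j$-th element of the latter, for every possible $j$. Let $\mv(x)$ consist of these pairs and of the unpaired elements of $o\setminus x$, as singletons. Its union is $x\triangle o$, so the map $\mv$ is injective.

In $\Merge$, we form $b$ by adding the unpaired elements to $x$, and we use the pairs as the symmetric exchanges. Then $z\triangle o$ is the union of a $q$-sample of $\mv(x)$. This sample equals $\mv(z)$. Indeed, within each block the surviving pairs are still matched in order, and their elements in $o$ still precede the surviving singletons. We can therefore apply Lemma~\ref{lem:count} to $\mathbf X=\mv(x)$ and $\mathbf Y=\mv(z)$, where $U_1$ consists of all subsets of $V$ of size one or two, and $U_2=\emptyset$. For small $\delta$ we have $\mu\ge0$.
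\end{proof}

\section{Search Algorithms for Listing Approximations}
The first algorithm gives our bounds on delay and on total time. The second adds a way to produce solutions while the search is still running.

\subsection{Best-First Search With a Smoothed Objective}
Algorithm~\ref{alg:search} explores the independent sets, always taking the available set with the largest key $h$. The key is an estimate of $f_p$. The stopping rule uses the best value seen so far in place of $\OPT$. Connectivity ensures that the rule cannot trigger before that value is $\OPT$.

\begin{algorithm}[ht]
\KwIn{$f$, $M$, a key function $h$, a level $\theta\ge0$}
Build a base $x_0$ greedily, in each step adding a feasible element that maximizes $h$\;
$Q\gets\{x_0\}$, $\mathit{best}\gets0$\;
\While{$Q\ne\emptyset$}{
Remove from $Q$ a set $x$ with the largest $h(x)$\;
\lIf{$h(x)<\theta\cdot\mathit{best}$}{stop}
Visit $x$, and set $\mathit{best}\gets\max\{\mathit{best},f(x)\}$\;
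Insert into $Q$ each neighbor of $x$ that has never been in $Q$\;
}
\caption{Best-first search}\label{alg:search}
\end{algorithm}

A set has $O(nK)$ neighbors, and at most $2^n$ sets are stored. With a heap and a trie, each iteration takes polynomial time and $O(nK)$ evaluations of $h$.

\begin{lemma}\label{lem:search}
Let $p\in(0,1]$, $\beta=1/(1+p)$, $\kappa\ge0$ and $0\le\theta\le\beta-2\kappa$. Suppose that $|h(x)-f_p(x)|\le\kappa\,\OPT/(2K)$ for all $x\in\I$. Then Algorithm~\ref{alg:search} visits every $x\in\I$ with $f_p(x)\ge(\theta+\kappa)\OPT$, and every set it visits has $f_p(x)\ge(\theta-\kappa)\OPT$.
\end{lemma}
\begin{proof}
Let $o$ be an optimal base and $\pi:x_0\to o$ an exchange bijection. When the greedy step adds $u$ to a partial solution $y$, the element $\pi(u)$ is also available. Therefore
\[
f_p(u\mid y)\ge f_p(\pi(u)\mid y)-\kappa\,\OPT/K\ge\E[f(\pi(u)\mid x_0(p))]-\kappa\,\OPT/K.
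\]
Summing and using \eqref{eq:gain} gives $(1+p)f_p(x_0)\ge(1-\kappa)\OPT$. So $f_p(x_0)\ge(\beta-\kappa)\OPT$.

Let $\mathcal G=\{x\in\I:f_p(x)\ge(\theta+\kappa)\OPT\}$. This family contains $x_0$. By Lemma~\ref{lem:connected}, it is connected and contains $o$. As long as some member of $\mathcal G$ is unvisited, $Q$ therefore contains a member of $\mathcal G$. The removed set then has key at least $\theta\,\OPT\ge\theta\cdot\mathit{best}$, and the search continues. Once all of $\mathcal G$ is visited, we have $\mathit{best}=\OPT$, and the stopping rule admits only keys of at least $\theta\,\OPT$. So every visited set has $h(x)\ge\theta\,\OPT$, and thus $f_p(x)\ge(\theta-\kappa)\OPT$.
\end{proof}

\begin{theorem}\label{thm:delay}
For $\alpha\in[0,1/2]$ and any matroid, $\A_\alpha$ can be listed deterministically with polynomial delay, using $O(nK)$ oracle calls between outputs.
\end{theorem}
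\begin{proof}
Run Algorithm~\ref{alg:search} with $h=f$ and $\theta=\alpha$, and output each set when it is visited. By Lemma~\ref{lem:search} with $p=1$ and $\kappa=0$, the visited sets are exactly the members of $\A_\alpha$.
\end{proof}

For larger $\alpha$ the search also visits sets outside $\A_\alpha$. Lemmas~\ref{lem:merge} and~\ref{lem:spread} bound their number.

\begin{theorem}\label{thm:total}
Let $\alpha\in(1/2,1)$, $\gamma=\alpha/(1-\alpha)$ and $\epsilon>0$. In each of the following cases there is a randomized algorithm that, with probability at least $1-2^{-n}$, lists $\A_\alpha$ in time $T(L)\,n^{O(1)}$:
\begin{enumerate}
\item[(a)] $T(i)=i^{\gamma+\epsilon}$, if $M$ is a partition matroid or $\alpha\ge2/3$;
\item[(b)] $T(i)=1.2^K\,i^{\gamma+\epsilon}$, for any matroid;
\item[(c)] $T(i)=i^{2+\epsilon}$, for any matroid, if $\alpha<2/3$.
\end{enumerate}
In particular, the problem is output-polynomial for every matroid and every $\alpha<1$.
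\end{theorem}
\begin{proof}
Let $p=1/\gamma$, so that $1/(1+p)=\alpha$. Choose $q$ slightly below $p$ in cases (a) and (b), and slightly below $1/2$ in case (c). In all cases $q<p$, and $q<1/2$ whenever $\alpha\ge2/3$. We can choose $q$ and $\delta$ so that $\Gamma\,i^{1/(q-\delta)}\le T(i)$ for all $i\ge1$, with $\Gamma$ as in Lemma~\ref{lem:spread}. Set
\[
\kappa=\alpha(1-q)(p-q)/5,\qquad\theta=\alpha-2\kappa,
\]
and let $\phi$ be the function from Lemma~\ref{lem:spread} for $\eta=\kappa$.

Let $h(x)$ be the average of $O(nK^2)$ independent copies of $f(x(p))/p$, computed when first needed and then stored. For $x\in\I$ these copies lie in $[0,\OPT/p]$. By Hoeffding's inequality and a union bound, the accuracy required in Lemma~\ref{lem:search} holds for all $x\in\I$ with probability at least $1-2^{-n-1}$. Assume that it does.

Run Algorithm~\ref{alg:search}. Since $f_p\ge f$, it visits all of $\A_\alpha$ and ends with $\mathit{best}=\OPT$. We then output the visited sets with $f(x)\ge\alpha\cdot\mathit{best}$.

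Let $N$ be the number of visited sets, and let $o$ be an optimal base. Every visited $x$ has $f_q(x)\ge f_p(x)\ge(\alpha-3\kappa)\OPT$. By Lemma~\ref{lem:merge} and the identity $1-q+\alpha q^2=\alpha+\alpha(1-q)(p-q)$, the set $z=\Merge(x,o,q)$ satisfies
\[
\E[f(z)]\ge(1-q+\alpha q^2-3\kappa)\OPT=(\alpha+2\kappa)\OPT.
\]
As $f(z)\le\OPT$, it follows that
\begin{equation}\label{eq:good}
\Pr[\Merge(x,o,q)\in\A_\alpha]\ge2\kappa\qquad\text{for every visited }x.
\end{equation}
Lemma~\ref{lem:spread} with $\mathcal S=\A_\alpha$ now gives $L\ge\phi(N)$, that is, $N\le T(L)\,n^{O(1)}$.
\end{proof}

The same counting argument, applied to all of $\I$ with $q<1-\alpha$, gives $|\I|\le L^{\gamma+1+\epsilon}n^{O(1)}$ for $\alpha\ge1/2$. So it also shows that exhaustive search is output-polynomial, with an exponent larger by one.

\subsection{Search With Early Output}
The algorithm of Theorem~\ref{thm:total} outputs nothing until it ends. For $\alpha>1-1/e$, a superpolynomial wait for the first output is unavoidable \cite{NW,Vondrak}. For smaller $\alpha$, we first find an optimal solution, paying for that work with outputs. We can then run $\Merge$ as part of the algorithm.

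For every constant $\rho<1-1/e$, Buchbinder and Feldman \cite{BF} give a deterministic polynomial-time $\rho$-approximation for maximizing a non-negative monotone submodular function over a matroid. We combine it with Lawler's partitioning \cite{Lawler}.

\begin{lemma}\label{lem:optimum}
Let $\alpha\in[1/2,1-1/e)$. There is a deterministic polynomial-space algorithm that outputs distinct members of $\A_\alpha$, one of which is optimal. At any moment when it has made $i$ outputs, it has used time at most $(i+1)n^{O(1)}$. After it halts, one can test in polynomial time whether a given set was output.
\end{lemma}
\begin{proof}
Fix $\rho\in(\alpha,1-1/e)$. A \emph{cell} is a non-empty family $\{x\in\I:y\subseteq x\subseteq y'\}$, and the elements of $y'\setminus y$ are \emph{free}. Applying \cite{BF} to a minor of $M$ gives a \emph{representative} of the cell, whose value is at least $\rho$ times the best value in the cell. Classify the other members by the first free element on which they differ from the representative. This splits them into at most $n$ cells, each with fewer free elements.

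Starting from $\I$, we obtain a tree of depth at most $n$ in which every independent set is the representative of exactly one node. The children of a node, and the path to a given set, can be computed in polynomial time. Let $\mathcal T(\tau)$ consist of the sets $x$ such that all representatives on the path to $x$, including $x$, have value at least $\tau$. This family can be traversed depth first in polynomial space and polynomial time per member. It has a polynomial-time membership test, and it grows as $\tau$ decreases.

The algorithm keeps an upper bound $B$ on $\OPT$, initially the value of the root divided by $\rho$. In each stage it traverses $\mathcal T(\alpha B)\subseteq\A_\alpha$, and outputs the members that were not in the family of the previous stage. If $\mathcal T(\alpha B)$ contains a set of value at least $\alpha B/\rho$, it halts. Otherwise it replaces $B$ by $\alpha B/\rho$.

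If $\OPT\ge\alpha B/\rho$, every representative on the path to an optimal set has value at least $\rho\,\OPT\ge\alpha B$. That set is then in $\mathcal T(\alpha B)$, and the algorithm halts. If $\OPT<\alpha B/\rho$, the algorithm continues with a valid upper bound. Initially $B\le\OPT/\rho$, so there are $O(1)$ stages. Each output is therefore traversed $O(1)$ times, which gives the time bound. The outputs are exactly the family of the last stage.
\end{proof}

\begin{algorithm}[ht]
\KwIn{$f$, $M$, $\alpha$, and $q,\kappa,\theta,h$ as in the proof of Theorem~\ref{thm:total}}
Run the algorithm of Lemma~\ref{lem:optimum}, and extend its best output to a base $o$\;
\ForEach{set $x$ visited by Algorithm~\ref{alg:search}, at the time of the visit}{
Output $x$ if $f(x)\ge\alpha f(o)$ and $x$ has not been output\;
\For{$j=1,\dots,\lceil3n/\kappa\rceil$}{
Draw $x'$ uniformly from the sets visited so far, and let $z\gets\Merge(x',o,q)$\;
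Output $z$ if $f(z)\ge\alpha f(o)$ and $z$ has not been output\;
}}
\caption{Search with early output}\label{alg:early}
\end{algorithm}

\begin{theorem}\label{thm:incremental}
Let $\alpha\in(1/2,1-1/e)$, and let $T$ be as in any case of Theorem~\ref{thm:total}. With probability at least $1-2^{-n}$, Algorithm~\ref{alg:early} lists $\A_\alpha$ in time $T(L)\,n^{O(1)}$, and makes its $i$-th output within time $T(i)\,n^{O(1)}$ for every $i\le L$. In particular, the problem is solvable in incremental polynomial time for every matroid and every $\alpha<1-1/e$.
\end{theorem}
\begin{proof}
Condition on an accurate key function $h$, as before. Since $f(o)=\OPT$ and the search visits all of $\A_\alpha$, the list is correct. Lemma~\ref{lem:optimum} covers the time spent in the first line. Each round of the outer loop takes polynomial time.

Let $s_t$ be the total number of outputs after round $t$. We show by induction that $s_t\ge\phi(t)$, starting from $\phi(0)=0$. Let $\mathcal S$ be the family of outputs just before the inner loop of round $t$. If $|\mathcal S|\ge\phi(t)$, we are done. Otherwise Lemma~\ref{lem:spread}, applied to the $t$ visited sets, shows that each sample lies in $\mathcal S$ with probability less than $\kappa$. By \eqref{eq:good}, it lies in $\A_\alpha\setminus\mathcal S$ with probability at least $\kappa$. So the round produces a new output, except with probability at most $e^{-3n}$. Then
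\[
s_t\ge s_{t-1}+1\ge\phi(t-1)+1\ge\phi(t),
\]
where the last step uses $q-\delta<1$. There are at most $2^n$ rounds, so the induction fails with probability at most $2^ne^{-3n}\le2^{-n-1}$.

Thus at most $\Gamma\,(in^C)^{1/(q-\delta)}\le T(i)\,n^{O(1)}$ rounds can end with at most $i$ outputs made. This gives both time bounds.
\end{proof}

Lemma~\ref{lem:optimum} also removes the large queue from Theorem~\ref{thm:delay}. We use the geometric amortization theorem of Capelli and Strozecki \cite{CS2}. It states that a deterministic polynomial-space algorithm that lists at most $2^n$ objects, and has used time at most $(i+1)n^{O(1)}$ whenever it has made $i$ outputs, can be simulated with polynomial delay and polynomial space. The simulation treats the algorithm as a black box, so it permits oracle calls.

\begin{theorem}\label{thm:space}
For $\alpha\in[0,1/2]$ and any matroid, $\A_\alpha$ can be listed deterministically with polynomial delay and polynomial space.
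\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:optimum} with ratio $1/2$, and extend its best output to a base $o$. Give each $x\in\A_\alpha\setminus\{o\}$ a parent as follows. If $x$ is not a base, add the first feasible element. If it is a base, apply the first swap that satisfies Lemma~\ref{lem:connected} with $p=1$. The parent belongs to $\A_\alpha$, so this defines a tree on $\A_\alpha$ with root $o$ and depth at most $2K$. Children can be found by testing all neighbors, as in reverse search \cite{AF}.

Traverse this tree depth first, and output each set that the first phase did not output. The number of skipped sets is at most the number of outputs already made. So the combined algorithm meets the hypothesis of geometric amortization.
\end{proof}

\section{Lower Bounds}
All instances in this section use the uniform matroid of rank $K$. They have $\OPT=1$, attained by a set $o$ that may be revealed to the algorithm. Algorithms may be randomized, with success probability at least $2/3$.

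We hide one solution by a perturbation of the kind used in matroid oracle lower bounds \cite{JK}. For a family $\mathcal E$ of $K$-element sets, let
\[
g_{\mathcal E}(x)=\frac{\min\{|x|,K\}}{K}-\frac1{2K}\,\mathbf1\bigl[|x|=K\text{ and }x\notin\mathcal E\bigr].
\]
The marginal value of a new element is $1/K$ when $|x|<K-1$, lies in $\{1/K,1/(2K)\}$ when $|x|=K-1$, lies in $\{1/(2K),0\}$ when $|x|=K$, and is $0$ when $|x|>K$. So $g_{\mathcal E}$ is monotone and submodular. The functions $g_{\{o\}}$ and $g_{\{o,y\}}$ differ only at $y$.

For explicit instances we use the Strong Exponential Time Hypothesis (SETH) \cite{IP} in its randomized form. It implies that for no $\delta>0$ can a randomized algorithm decide the satisfiability of CNF formulas $\Phi$ with $\nu$ variables in time $2^{(1-\delta)\nu}|\Phi|^{O(1)}$.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(1/2,1)$, $\gamma=\alpha/(1-\alpha)$, $\epsilon\in(0,\gamma)$ and $c\ge0$, and let $\zeta$ be any function.
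\begin{enumerate}
\item[(a)] No algorithm lists $\A_\alpha$ over uniform matroids with $\zeta(K)\,L^{\gamma-\epsilon}n^c$ value queries.
\item[(b)] If $\alpha$ is rational and SETH holds, no algorithm lists $\A_\alpha$ for maximum coverage instances of size $S$ in time $\zeta(K)\,L^{\gamma-\epsilon}S^c$.
\end{enumerate}
Since $\gamma>1$, polynomial delay is impossible in both settings.
\end{theorem}
\begin{proof}
Fix an integer $K\ge2\gamma(\gamma+c)/\epsilon$, and let $m$ grow. Let $V$ be the disjoint union of a $K$-element set $o$ and groups $G_1,\dots,G_K$ of $m$ elements each. A \emph{transversal} consists of one element from each group. For $x\subseteq V$, let $t(x)=|x\cap o|/K$, and let $j(x)$ be the fraction of groups that $x$ meets.

Choose a rational $\lambda>0$ so small that $a=(\alpha-\lambda)/(1-\lambda)$ satisfies $a>1/2$ and $K(1-a)/a\le K/\gamma+1$. Define
\[
f_0(x)=1-(1-t(x))(1-a\,j(x))=(1-a)\,t(x)+a\bigl[1-(1-t(x))(1-j(x))\bigr].
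\]
This is a weighted coverage function. The bracket is the covered fraction of a $K\times K$ grid, in which each element of $o$ covers its own row and each element of $G_i$ covers column $i$. Let $g:2^V\to[0,1]$ be monotone and submodular, with $g(\emptyset)=0$ and $g(o)=1$, and put
\[
f=(1-\lambda)f_0+\lambda g.
\]
Then $\OPT=f(o)=1$. Since $(1-\lambda)a+\lambda=\alpha$, a transversal $y$ is in $\A_\alpha$ if and only if $g(y)=1$.

Let $x\in\A_\alpha$ and $s=|x\setminus o|/K$. We have $f_0(x)\ge a$, $t(x)\le1-s$ and $j(x)\le s$. Hence
\[
0\le1-s(1-as)-a=(1-s)(1-a-as).
\]
If $s=1$, then $f_0(x)\ge a$ forces $x$ to be a transversal. Otherwise $s\le(1-a)/a$, so $|x\setminus o|\le K/\gamma+1$. Therefore at most $L_0=2^Kn^{K/\gamma+1}$ members of $\A_\alpha$ are not transversals. By the choice of $K$,
\begin{equation}\label{eq:budget}
\zeta(K)\,(L_0+1)^{\gamma-\epsilon}n^c=O\bigl(m^{K-\epsilon K/\gamma+\gamma+c}\bigr)=O\bigl(m^{(1-\epsilon/(2\gamma))K}\bigr).
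\end{equation}

(a) Take $g=g_{\{o\}}$, so that $L\le L_0$. With probability at least $2/3$, the algorithm halts after $o(m^K)$ queries and outputs no transversal. There are $m^K$ transversals. For large $m$, averaging gives a transversal $y$ such that, with probability greater than $1/3$, the algorithm halts without querying or outputting $y$. These runs are unchanged when $g=g_{\{o,y\}}$. But then $y\in\A_\alpha$, so they fail, a contradiction.

(b) We use the variable splitting of \cite{PW}. Given a formula $\Phi$ with $K\ell$ variables, divide the variables into $K$ blocks of size $\ell$. Let $G_i$ be the set of $m=2^\ell$ assignments to block $i$. Each of them covers the clauses it satisfies, and each element of $o$ covers all clauses. Let $g(x)$ be the fraction of clauses covered by $x$. Then $f$ is a weighted coverage function. Since $a$, $\lambda$ and $K$ are rational constants, duplicating items turns it into an unweighted instance of size $m\,|\Phi|^{O(1)}$.

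The formula is satisfiable if and only if $\A_\alpha$ contains a transversal. Run the listing algorithm for the time it is allowed when $L=L_0$. Answer ``unsatisfiable'' exactly when it halts within this time and outputs no transversal. The answer is correct with probability at least $2/3$. By \eqref{eq:budget}, the running time is $2^{(1-\delta)K\ell}|\Phi|^{O(1)}$ for a constant $\delta>0$, contradicting SETH.
\end{proof}

For large $K$, the hidden transversal in part (a) has no neighbor in $\A_\alpha$. Together with Lemma~\ref{lem:connected}, this shows that $\A_\alpha$ is connected in every instance if and only if $\alpha\le1/2$. This is therefore the exact range in which a diversification heuristic that changes one element at a time, and keeps only $\alpha$-approximations, can always reach all of them.

We return to the question of \cite{Do}. The simplest case of the requested scheme takes one solution and returns an $\alpha$-approximation at the largest Hamming distance from it.

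\begin{theorem}\label{thm:top}
For every $\alpha\in(0,1]$, finding a member of $\A_\alpha$ that is farthest from a given optimal solution requires $2^{\Omega(n)}$ value queries, even over uniform matroids.
\end{theorem}
\begin{proof}
Let $n=3K$, let $o$ have $K$ elements, and let $y$ be a uniformly random $K$-element subset of $V\setminus o$. Put $f(x)=(1-\alpha)|x\cap o|/K+\alpha\,g_{\{o,y\}}(x)$. Then $\OPT=f(o)=1$, and $y$ is the only member of $\A_\alpha$ at the largest possible distance $2K$ from $o$. Until it queries $y$, an algorithm behaves as it would with $g_{\{o\}}$ in place of $g_{\{o,y\}}$. With $R$ queries, it therefore returns $y$ with probability at most $(R+1)/\binom{2K}{K}$.
\end{proof}

At $\alpha=1$ these instances have $L=2$, so the restriction to $\alpha<1$ in Theorem~\ref{thm:total} is necessary. For $\alpha<1$, any polynomial-time computable ranking of $\A_\alpha$ can be obtained by listing and sorting. For $\alpha>1/2$, no method has an exponent in $L$ smaller than $\gamma$. Indeed, for large $K$ the hidden transversal of Theorem~\ref{thm:lower}(a) is the unique member of $\A_\alpha$ farthest from $o$. Finding it takes $\Omega(m^K)$ queries, by the argument just given, and this exceeds \eqref{eq:budget}.

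\section{Conclusion}
Listing the $\alpha$-approximations of a monotone submodular function over a matroid has three thresholds. Polynomial delay ends at $1/2$, incremental polynomial time at $1-1/e$, and output-polynomial time at $1$. Above $1/2$, the optimal exponent is $\alpha/(1-\alpha)$, and it is attained by a best-first search on a smoothed objective.

Three questions remain. The first is whether the factor $1.2^K$ can be removed for general matroids when $1/2<\alpha<2/3$. It arises only from the correlation between the two samples in Lemma~\ref{lem:merge}, so a stronger form of Lemma~\ref{lem:spread} would suffice. A counting inequality for bases in a similar spirit is conjectured for all matroids in \cite{HMWX}. The second is whether incremental polynomial time is possible at exactly $\alpha=1-1/e$. The third is whether the optimal exponent can be reached in polynomial space when $\alpha>1/2$.

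\end{document}
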